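# A SHORT PROOF OF THE CERTIFICATE THEOREM FOR LINEAR PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Mitchell, Pang, Bennett, and Kunapuli showed that satisfiability constraints, read off the extreme points and rays of a single polyhedron, decide whether a linear program with linear complementarity constraints (LPCC) is infeasible, unbounded, or solvable. This paper gives a short proof of their theorem and of the associated minimax formula, for arbitrary real data. The objective is treated as one more inequality, and Radon's argument is applied to a minimal inconsistent subsystem. This one step yields the point cuts, the ray cuts, their extremality, and the attainment of a finite optimum. No big-M formulation, duality theorem, or representation theorem for polyhedra is assumed. We also show that, in exact arithmetic, their algorithm takes at most $2^{m+1}+1$ iterations on a problem with $m$ complementarities.

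**1. Introduction.** A linear program with $m$ linear complementarity constraints is a disjunction of $2^m$ linear programs, called its pieces. Resolving it globally means certifying one of three states: no piece is feasible, some piece is unbounded, or an optimal solution exists. Hu, Mitchell, Pang, Bennett, and Kunapuli [9] obtained such certificates without any boundedness assumption. Their main result [9, Theorem 3.5] expresses each state through satisfiability constraints attached to the extreme points and rays of a fixed dual polyhedron. It rests on a minimax formula [9, Theorem 2.4] and leads to a finite algorithm [9, Theorem 5.1]. The method belongs to the family of logic-based and combinatorial Benders decompositions [8, 3]. It has been extended to convex quadratic objectives [1] and reinterpreted as a reversed branch-and-bound method [10].

The proof in [9] starts from an integer program with a large parameter, dualizes, and removes the parameter. It then compares the extreme points and rays of several polyhedra, rewrites the minimax problem as a master problem in these generators, and analyzes rays and points separately. It takes for granted linear programming duality, the existence of optimal extreme points, and the representation of a polyhedron by its generators.

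The present proof asks a single question: does a given piece contain a point with objective value at most $t$? If it does not, a minimal inconsistent subsystem has just one linear dependence among its rows, up to scale. That dependence is an extreme point if it involves the objective row, and an extreme ray otherwise. The theorem follows by varying $t$. The argument needs only elementary linear algebra, and the duality for the pieces is proved along the way.

The ingredients have a long history. Lemma 2.1 below is a classical sharpening of Farkas' lemma, going back to Motzkin [11] and Fan [5]. Gleeson and Ryan [7] identified minimal inconsistent subsystems with the vertices of an alternative polyhedron. Conforti, Di Summa, and Zambelli [4] proved Farkas' lemma from such subsystems by an induction; see also [13, Section 10]. In place of that induction we use the partition argument from Radon's proof of Helly's theorem [12]. Closest to our use of the lemma is the work of Fischetti, Salvagnin, and Zanette [6], who append the objective as a constraint in order to select feasibility and optimality cuts together in classical Benders decomposition; see also [2]. None of these ideas is claimed as new. Our contribution is to combine them into a short, self-contained proof of the results of [9].

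Section 2 fixes the notation and proves the lemma. Section 3 proves the minimax formula and the certificate theorem. Section 4 treats the algorithm and closes with an example.

**2. Preliminary Discussion.** For real vectors $c,d,f,q$ and real matrices $A,B,M,N$ of compatible sizes, the LPCC in the variable $p=(x,y)\in\mathbb R^n\times\mathbb R^m$ is

$$
\begin{array}{ll}
\text{minimize} & h(p)\equiv c^Tx+d^Ty\\
\text{subject to} & Ax+By\ge f\\
\text{and} & 0\le y\ \perp\ w\equiv q+Nx+My\ge 0 .
\end{array}\tag{2.1}
$$

Its infimum is denoted $\mathrm{LPCC}_{\min}$. An infimum or minimum over the empty set is $\infty$, and a supremum or maximum over it is $-\infty$.

For $z\in\{0,1\}^m$, the *piece* $F_z$ is the set of feasible points with $w_i=0$ whenever $z_i=0$ and $y_i=0$ whenever $z_i=1$. Let $\mu(z)$ be the infimum of $h$ on $F_z$. The pieces cover the feasible set, so

$$
\mathrm{LPCC}_{\min}=\min_{z\in\{0,1\}^m}\mu(z).\tag{2.2}
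$$

**2.1. Value functions and cuts.** The following objects are those of [9]. For $\tau\in\{0,1\}$, let $\Xi_\tau$ be the set of tuples $\xi=(\lambda,u^+,u^-,v)\ge0$ for which the slack vector $s$ in

$$
\begin{aligned}
A^T\lambda-N^T(u^+-u^-)&=\tau c,\\
B^T\lambda-M^T(u^+-u^-)-v+s&=\tau d
\end{aligned}\tag{2.3}
$$

is nonnegative and both equations hold. Write $\Xi\equiv\Xi_1$ and $g(\xi)\equiv f^T\lambda+q^T(u^+-u^-)$. The polyhedron $\Xi$ has finitely many extreme points, since each is the only solution of its active constraints. Its *extreme rays* are those of the cone $\Xi_0$, also when $\Xi$ is empty. We represent each ray by a nonzero generator.

The *cut* of $\xi$ is the satisfiability constraint

$$
\sum_{i:\,u_i^+>0}z_i+\sum_{i:\,v_i>0}(1-z_i)\ \ge\ 1 .
$$

We say that $\xi$ *excludes* $z$ if $z$ violates this cut, that is, if $z^Tu^++(\mathbf 1-z)^Tv=0$. Define

$$
\begin{aligned}
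\varphi(z)&\equiv\sup\{g(\xi):\xi\in\Xi\text{ excludes }z\},\\
\varphi_0(z)&\equiv\sup\{g(\xi):\xi\in\Xi_0\text{ excludes }z\},\\
\mathcal Z&\equiv\{z\in\{0,1\}^m:\varphi_0(z)=0\}.
\end{aligned}
$$

Let $\mathcal L$ be the set of extreme rays with $g>0$. Let $\mathcal K$ be the set of extreme points $\xi$ of $\Xi$ such that $g(\xi)=\varphi(z)$ for some $z\in\mathcal Z$. For $\mathcal P\subseteq\mathcal K$ and $\mathcal R\subseteq\mathcal L$, let $\mathcal Z(\mathcal P,\mathcal R)$ be the set of binary vectors excluded by no member of $\mathcal P$ or $\mathcal R$.

**2.2. Minimal inconsistent systems.** Every dual vector that we need is supplied by the following lemma.

LEMMA 2.1. *Suppose that the finite system $Hp\ge b$ has no solution, while each of its proper subsystems has one. Then the null space of $H^T$ is a line, spanned by a vector $\pi\ge0$ with $b^T\pi>0$.*

*Proof.* Let $H$ have $r$ rows, and let $V\subseteq\mathbb R^r$ be the affine subspace of all vectors $Hp-b$. By hypothesis $V$ contains no nonnegative vector, but for each $j$ it contains a vector $a^j$ with $a^j_i\ge0$ for all $i\ne j$.

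The points $a^1,\dots,a^r$ are affinely independent. Otherwise, separating the positive and negative coefficients of an affine dependence gives a point of $V$ that is a convex combination of each of two disjoint subfamilies. For every $i$, one of the two subfamilies omits $a^i$, so the $i$th coordinate of this point is nonnegative. This is impossible.

Hence $\dim V\ge r-1$. Since $0\notin V$, it follows that $V$ is a hyperplane $\{a:\pi^Ta=-1\}$. In particular, $H$ has rank $r-1$, $H^T\pi=0$, and $b^T\pi=1$. Finally, if some $\pi_i$ were negative, $V$ would contain the nonnegative vector $-e_i/\pi_i$, where $e_i$ is the $i$th unit vector. □

**3. The Certificates.** Fix $z\in\{0,1\}^m$ and $t\in\mathbb R$. The conditions $p\in F_z$ and $h(p)\le t$ form the following system, in which each row is labeled by a multiplier:

$$
\begin{array}{rcll}
Ax+By&\ge&f&(\lambda)\\
Nx+My&\ge&-q&(u^-)\\
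y&\ge&0&(s)\\
-(Nx+My)_i&\ge&q_i\quad\text{if }z_i=0&(u^+_i)\\
-y_i&\ge&0\quad\ \text{if }z_i=1&(v_i)\\
-c^Tx-d^Ty&\ge&-t&(\tau).
\end{array}\tag{3.1}
$$

Set the multipliers of absent rows to zero. The combination of the rows with weights $\pi=(\xi,s,\tau)$ has zero left-hand side exactly when (2.3) holds, and its right-hand side is $g(\xi)-\tau t$. Thus, for $\tau\in\{0,1\}$, *the members of $\Xi_\tau$ that exclude $z$ are precisely the nonnegative dependences among the left-hand sides of* (3.1) *that give the last row weight $\tau$.*

PROPOSITION 3.1. *Let $z\in\{0,1\}^m$ and $t\in\mathbb R$.*

(a) *If $\tau\in\{0,1\}$ and $\xi\in\Xi_\tau$ excludes $z$, then $g(\xi)\le\tau h(p)$ for all $p\in F_z$.*

(b) *If no $p\in F_z$ has $h(p)\le t$, then $z$ is excluded by a ray in $\mathcal L$ or by an extreme point of $\Xi$ with $g>t$.*

*Proof.* A point $p\in F_z$ solves (3.1) with $t=h(p)$. Combining the rows gives $0\ge g(\xi)-\tau h(p)$, which is (a).

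For (b), apply Lemma 2.1 to a minimal inconsistent subsystem of (3.1). Extend the resulting vector $\pi=(\xi,s,\tau)$ by zeros, and scale it so that $\tau\in\{0,1\}$. Then $\xi\in\Xi_\tau$ excludes $z$, and $g(\xi)>\tau t$.

Suppose that $\xi$ is the midpoint of $\xi',\xi''\in\Xi_\tau$. Then $\pi$ is the midpoint of the corresponding nonnegative vectors $(\xi',s',\tau)$ and $(\xi'',s'',\tau)$. These vanish wherever $\pi$ does, so they are dependences of the same subsystem, and by the lemma they are multiples of $\pi$. If $\tau=1$, both equal $\pi$, so $\xi$ is an extreme point. If $\tau=0$, then $\xi$ generates an extreme ray, and $g(\xi)>0$. □

Varying $t$ now describes each piece completely.

PROPOSITION 3.2. *Let $z\in\{0,1\}^m$.*

(a) *If a ray in $\mathcal L$ excludes $z$, then $F_z=\emptyset$, $z\notin\mathcal Z$, and $\varphi(z)=\pm\infty$.*

(b) *Otherwise $F_z\neq\emptyset$, $z\in\mathcal Z$, and $\mu(z)=\varphi(z)$. If this value is finite, it equals $h(p)$ for some $p\in F_z$, and it equals $g(\xi)$ for some $\xi\in\mathcal K$ that excludes $z$.*

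*Proof.* In case (a), Proposition 3.1(a) with $\tau=0$ shows that $F_z$ is empty. Positive multiples of the ray show that $\varphi_0(z)=\infty$. Adding them to a point of $\Xi$ that excludes $z$, if there is one, gives $\varphi(z)=\infty$; if there is none, $\varphi(z)=-\infty$.

In case (b), let $\gamma\in\mathbb R\cup\{-\infty\}$ be the maximum of $g$ over the extreme points of $\Xi$ that exclude $z$. By Proposition 3.1(b), for every real $t\ge\gamma$ the piece $F_z$ contains a point with $h\le t$. In particular it is nonempty. Proposition 3.1(a) then gives $\varphi_0(z)=0$, as well as the last inequality in

$$
\mu(z)\ \le\ \gamma\ \le\ \varphi(z)\ \le\ \mu(z).
$$

If $\gamma$ is finite, the choice $t=\gamma$ provides $p$, and an extreme point attaining $\gamma$ provides $\xi$. □

The first consequence is the minimax formula of [9, Theorem 2.4].

THEOREM 3.3. *For arbitrary data, $\mathrm{LPCC}_{\min}=\min_{z\in\mathcal Z}\varphi(z)$. This minimum is $\infty$, $-\infty$, or finite according as* (2.1) *is infeasible, is feasible and unbounded, or has an optimal solution. The first case occurs exactly when $\mathcal Z=\emptyset$. Moreover, $\mathrm{LPCC}_{\min}\le\varphi(z)$ for every binary $z$ with $\varphi(z)>-\infty$.*

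*Proof.* By Proposition 3.2, $\mathcal Z$ indexes the nonempty pieces, $\varphi=\mu$ on $\mathcal Z$, and finite values of $\mu$ are attained. Outside $\mathcal Z$, the inequality $\varphi(z)>-\infty$ forces $\varphi(z)=\infty$. All assertions now follow from (2.2). □

We come to the main result, which is [9, Theorem 3.5] together with the value formula of [9, Corollary 3.4].

THEOREM 3.4. *For arbitrary data, the LPCC* (2.1)

(a) *is infeasible if and only if $\mathcal Z(\emptyset,\mathcal R)=\emptyset$ for some $\mathcal R\subseteq\mathcal L$;*

(b) *is feasible and unbounded if and only if $\mathcal Z(\mathcal K,\mathcal L)\ne\emptyset$;*

(c) *has an optimal solution if and only if $\mathcal Z(\mathcal P,\mathcal R)=\emptyset$ for some nonempty $\mathcal P\subseteq\mathcal K$ and some $\mathcal R\subseteq\mathcal L$. For every such pair, $\mathrm{LPCC}_{\min}=\min_{\xi\in\mathcal P}g(\xi)$.*

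*Proof.* Proposition 3.2 gives $\mathcal Z(\emptyset,\mathcal L)=\mathcal Z$. It also shows that a vector $z\in\mathcal Z$ with finite $\varphi(z)$ is excluded by a member of $\mathcal K$. When $\varphi(z)=-\infty$, no point of $\Xi$ excludes $z$. Hence

$$
\mathcal Z(\mathcal K,\mathcal L)=\{z\in\mathcal Z:\varphi(z)=-\infty\}.
$$

Since $\mathcal Z(\emptyset,\mathcal R)\supseteq\mathcal Z(\emptyset,\mathcal L)$, statements (a) and (b) follow from Theorem 3.3.

If an optimal solution exists, then $\mathcal Z$ is nonempty and $\varphi$ is finite on it. So $\mathcal K\ne\emptyset$ and $\mathcal Z(\mathcal K,\mathcal L)=\emptyset$.

Conversely, let $(\mathcal P,\mathcal R)$ be as in (c), and put $\gamma=\min_{\xi\in\mathcal P}g(\xi)$. Each $z\in\mathcal Z$ is excluded by no ray in $\mathcal R$, hence by some point in $\mathcal P$. Therefore $\varphi(z)\ge\gamma$. By the definition of $\mathcal K$, equality holds for some $z\in\mathcal Z$. Theorem 3.3 shows that (2.1) has an optimal solution with value $\gamma$. □

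**4. The Algorithm.** The termination of the algorithm of [9, Section 5] does not depend on the details of its cut management, so we state a scheme that leaves them open. The scheme keeps a pool of satisfiability constraints, with binary solution set $W$, and a bound $U$. Initially $W=\{0,1\}^m$, and $U$ is either $\infty$ or the objective value of a feasible point. Arithmetic is exact.

**Step 1.** If $W=\emptyset$, stop and report $U$. Otherwise select $z\in W$.

**Step 2.** Carry out the first of the following that applies.

- If $z\notin\mathcal Z$, add the cut of a ray in $\mathcal L$ that excludes $z$.
- If $\varphi(z)=-\infty$, stop and report $-\infty$.
- If $\varphi(z)\ge U$, add the cut of an extreme point $\xi$ that excludes $z$ and has $g(\xi)=\varphi(z)$.
- Otherwise set $U\leftarrow\varphi(z)$.

**Step 3.** Perform finitely many of the following operations, possibly none, and return to Step 1.

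- Lower $U$ to the objective value of a feasible point.
- Add a constraint that is violated only by vectors $z'$ with $\mu(z')\ge U$.
- Delete a constraint implied by the remaining ones.

Proposition 3.2 shows that Step 2 can always be carried out, and that its cases agree with the tests on $\varphi$ and $\varphi_0$ made in [9]. The preprocessor of [9] only appends inequalities valid for (2.1), so we may regard them as part of the data.

The sparsification, feasibility recovery, and wait pool of [9] change $W$ and $U$ only through the operations of Step 3. Indeed, a shortened cut is admitted only when a relaxation containing every piece that it removes has value at least $U$. Its parent is dropped because the shortened cut implies it. A point cut obtained from feasibility recovery has $g\ge U$, so it is admissible by Proposition 3.1(a).

As in [9], an *iteration* is one pass through Step 1, and the work inside an iteration is not counted. The following result contains [9, Theorem 5.1].

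THEOREM 4.1. *For all choices made in Steps 1–3, the scheme stops after at most $2^{m+1}+1$ iterations and reports $\mathrm{LPCC}_{\min}$.*

*Proof.* The set $W$ never grows and $U$ never increases. An iteration that selects $z$ and does not stop either removes $z$ from $W$ or makes $U\le\varphi(z)$. In the latter case, a second selection of $z$ removes it. Each binary vector is thus selected at most twice, which gives the bound.

A stop in Step 2 is correct by Theorem 3.3. By Propositions 3.1(a) and 3.2, we always have $U\ge\mathrm{LPCC}_{\min}$, and every vector $z'$ removed from $W$ has $\mu(z')\ge U$. When $W$ is empty, (2.2) therefore gives $U=\mathrm{LPCC}_{\min}$. □

**4.1. A numerical example.** The example of [9, Section 5.1] minimizes $h=x_1+2y_1-y_3$ subject to $x_1+x_2\ge5$, $x\ge0$, and $0\le y\perp w\ge0$, where

$$
w=(x_1-y_3+1,\ \ x_2+y_1+y_2,\ \ x_1+x_2-y_2+2).
$$

We count the bounds $x\ge0$ among the rows of $Ax+By\ge f$. The three final cuts found in [9] correspond to three identities:

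$$
\begin{array}{rcll}
(-w_2)+(-w_3)+x_1+2x_2+y_1&=&-2,&\quad\text{cut: } z_2+z_3\ge1;\\
(-w_3)+(-y_2)+x_1+x_2&=&-2,&\quad\text{cut: } z_3+(1-z_2)\ge1;\\
(t-h)+x_1+2y_1+(-y_3)&=&t,&\quad\text{cut: } 1-z_3\ge1.
\end{array}
$$

For $t<0$, requiring the summands on the left of any one identity to be nonnegative gives a minimal inconsistent system. The first two systems omit the objective row and yield extreme rays. The third contains it and yields an extreme point with $g=0$. No binary vector satisfies all three cuts, so no feasible point has $h<0$. Hence the feasible point $x=(0,5)$, $y=0$ is optimal.

**Concluding remarks.** Point cuts and ray cuts are the same kind of object, a minimal dependence among the rows of (3.1), and they differ only in whether the objective row takes part. Because the dependence is unique up to scale, its extremality needs no separate theory of polyhedra. The three states of the LPCC then follow from the single chain of inequalities in Proposition 3.2.
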